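# A Multiplier-Free Proof of the Projection Formula for Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — Golikov, Evtushenko, and Mollaverdi showed that the projection of a point on the solution set of a linear programming (LP) problem is obtained by one unconstrained maximization of a piecewise quadratic function, once a parameter reaches an explicit threshold. Their theorem assumes that the columns of the constraint matrix corresponding to the positive components of the projection form a matrix of full row rank. Under the same assumption and with the same threshold, a short proof is given that consists of completing a square and shifting the projection along explicit directions. No Kuhn–Tucker conditions, duality theorems, or vertex representations are used. The proof also shows that the threshold is exact and that, from the threshold on, the maximizer is unique. The two companion theorems, on the dual solution and on finite termination, are proved for any solvable problem and any positive parameter.

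**Keywords:** linear programming, projection on the solution set, exact regularization, piecewise quadratic function

## 1. INTRODUCTION

A sufficiently small quadratic perturbation of a solvable LP problem selects an exact solution of that problem [1]. The solution of least norm can therefore be recovered from a piecewise linear equation or an unconstrained optimization problem [2]–[4]. Golikov, Evtushenko, and Mollaverdi [5] treated the projection of an arbitrary point on the solution set (see also [6]). Their main result, Theorem 1 of [5], gives a formula for the projection and, under a rank assumption, an explicit value of the parameter from which the formula holds.

The proof in [5] uses the Kuhn–Tucker conditions for the LP problem, the Kuhn–Tucker conditions for the projection problem, and the recovery of the projection from a Lagrangian dual. The arguments in [1, 7] need no rank assumption, but they also start from multipliers, whose existence for LP problems rests on the Farkas lemma or an equivalent result. González-Sanz and Nutz [8] avoid multipliers and express the exact regularization threshold as a maximum of ratios over the vertices. Their argument represents a bounded feasible set as the convex hull of its vertices, and it concerns the regularized problem rather than the unconstrained one.

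In this paper, the theorem of [5] is proved without these tools (Theorem 1). Completing a square reduces it to finding one vector $p$ that satisfies the projection formula. Such a vector is written down explicitly. The inequalities it must satisfy say only that a small feasible shift of the projection cannot lower the cost and, at equal cost, cannot lower the distance. The feasible set may be unbounded, and the projection need not be a vertex.

Both ingredients have classical origins. The completed square is weak duality with its remainder retained. The shifts are modeled on the basic directions of the simplex method, used in the textbook proof that reduced costs are nonnegative at a nondegenerate optimal vertex [9, Section 3.1]. Edge directions at nondegenerate vertices also appear in the study of exact regularization in [10]. The point here is that one family of shifts, applied to the cost and the distance together, replaces both systems of Kuhn–Tucker conditions.

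Section 3 gives self-contained proofs of the other two theorems of [5], for a positive parameter and without the rank assumption (Theorems 2 and 3). Finite termination of the process considered there is classical [11]–[13], and our argument is a variant of the usual one based on the finiteness of the set of faces. Section 4 contains an example.

## 2. THE PROJECTION THEOREM

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, consider the problems

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0_n\},\tag{P}$$

$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m: A^\top u\le c\}.\tag{D}$$

Throughout, the solution set $X_*$ of (P) is nonempty. The norm is Euclidean, $g^i$ is the $i$th component of $g$, $g_+$ is the componentwise positive part, and $g_-=(-g)_+$. Fix $\hat x\in\mathbb R^n$ and $\beta\in\mathbb R$, and put

$$y(p)=\hat x+A^\top p-\beta c,\qquad S(p)=b^\top p-\tfrac12\|y(p)_+\|^2,\qquad p\in\mathbb R^m.\tag{1}$$

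Let $\hat x_*$ be the point of $X_*$ nearest to $\hat x$. Number the variables so that its first $\ell$ components are positive and its last $d=n-\ell$ components are zero. Split vectors into blocks $g^\ell,g^d$ accordingly, and write $A=[A_\ell\mid A_d]$. In this section, as in [5], $A_\ell$ is assumed to have rank $m$. Define

$$K=(A_\ell A_\ell^\top)^{-1}A_\ell,\qquad u=Kc^\ell,\qquad w=K(\hat x_*^\ell-\hat x^\ell),$$

$$v=c-A^\top u,\qquad r=\hat x-\hat x_*+A^\top w.$$

The threshold is

$$\beta_*=\max\{r^i/v^i:\ i>\ell,\ v^i>0\},\tag{2}$$

where the maximum of the empty set is $-\infty$. We show in two steps that, for $\beta\ge\beta_*$, maximizing $S$ gives $y(p)_+=\hat x_*$.

*Step 1: completing the square.* Let $x\in X$ and $y=y(p)$. Substituting $b^\top p=x^\top A^\top p=x^\top(y_+-y_--\hat x+\beta c)$ into (1) gives

$$S(p)=C(x)-\tfrac12\|y_+-x\|^2-x^\top y_-,\qquad C(x)=\tfrac12\|x\|^2+x^\top(\beta c-\hat x).\tag{3}$$

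Both subtracted terms are nonnegative, and both vanish if and only if $y_+=x$. Take $x=\hat x_*$. It follows that, if the equation

$$y(p)_+=\hat x_*\tag{4}$$

has a solution, then its solutions are exactly the maximizers of $S$.

*Step 2: solving (4).* Let $a_i$ be the $i$th column of $A$ and $e_i$ the $i$th unit vector. For $i=1,\dots,n$, put

$$h_i=e_i-\begin{bmatrix}K^\top a_i\\ 0_d\end{bmatrix}.$$

Since $A_\ell K^\top=I_m$, we have $Ah_i=0_m$. By the definitions, $c^\top h_i=v^i$ and $(\hat x-\hat x_*)^\top h_i=r^i$. Thus, the point $x(t)=\hat x_*+th_i$ satisfies

$$c^\top x(t)=f_*+tv^i,\qquad \|x(t)-\hat x\|^2=\|\hat x_*-\hat x\|^2-2tr^i+t^2\|h_i\|^2.$$

This point lies in $X$ for small $t>0$, because $\hat x_*^\ell>0_\ell$ and $h_i^d\ge0_d$. Its cost is at least $f_*$, so $v^i\ge0$. If $v^i=0$, it lies in $X_*$ and is no closer to $\hat x$ than $\hat x_*$ is, so $r^i\le0$. For $i\le\ell$, we have $h_i^d=0_d$, and both signs of $t$ are allowed. Hence,

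$$v^\ell=r^\ell=0_\ell,\qquad v\ge0_n,\qquad r^i\le0\ \text{ whenever }\ v^i=0.\tag{5}$$

Now take $\bar p=w+\beta u$, so that

$$y(\bar p)=\hat x_*+r-\beta v.$$

By (5) and (2), the first block of this vector is $\hat x_*^\ell$, and the second block is nonpositive if and only if $\beta\ge\beta_*$. So $\bar p$ solves (4) exactly when $\beta\ge\beta_*$. No other vector can solve (4), since the first block of (4) gives $A_\ell^\top(p-\bar p)=0_\ell$ and $A_\ell$ has rank $m$. Together with Step 1, this proves the following result.

**Theorem 1.** *Suppose that $X_*\ne\emptyset$ and that the columns of $A$ corresponding to the positive components of $\hat x_*$ form a matrix of rank $m$. For every $\beta\ge\beta_*$, the function $S$ has a unique maximizer $p(\beta)=w+\beta u$, and*

$$\hat x_*=[\hat x+A^\top p(\beta)-\beta c]_+.$$

*For $\beta<\beta_*$, this equality holds for no vector in place of $p(\beta)$.*

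The threshold (2) is the one given by formula (18) of [5]. Indeed, $r^d$ and $v^d$ are the vectors denoted there by $q$ and $z=v_*^d$. When the set in (2) is empty, [5] allows any real threshold, which agrees with our convention. That $v$ is the optimal dual slack vector can be read off from (5) and the identity

$$f_*-b^\top u'=x_*^\top(c-A^\top u')\ge0,\qquad x_*\in X_*,\quad u'\in U.\tag{6}$$

For $x_*=\hat x_*$, equality holds in (6) if and only if $A_\ell^\top u'=c^\ell$, that is, $u'=u$. Thus, $u$ is the unique solution to (D).

Exact regularization follows as well. For $\beta\ge\beta_*$, identity (3) with $p=\bar p$ gives $C(x)\ge C(\hat x_*)+\frac12\|x-\hat x_*\|^2$ on $X$. Therefore, $\hat x_*$ is the unique minimizer of $\beta c^\top x+\frac12\|x-\hat x\|^2$ on $X$.

## 3. THE DUAL SOLUTION AND THE ITERATIVE PROCESS

We now drop the rank assumption. Nothing in this section is needed for Theorem 1, and only (3) and (6), which hold for any $A$, are carried over.

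First, $S$ attains its maximum for all $\hat x$ and $\beta$. This is a case of the Frank–Wolfe theorem [14], but it can be seen directly from (3). Fix $x\in X$, and take a maximizing sequence $p_s$. By (3), the components of $y(p_s)$ are bounded above, and those with $x^i>0$ are also bounded below. Pass to a subsequence along which the components in some index set $J$ converge and the others tend to $-\infty$. Then $x^i=0$ for $i\notin J$.

Let $A_J$ consist of the columns indexed by $J$. The range of $A_J^\top$ is closed, and $A_J^\top$ has a linear right inverse on it. Hence, there are $\delta_s\to0_m$ such that the $J$-components of $y(p_s+\delta_s)$ equal their limiting values. For large $s$, the other components are negative and contribute nothing to (3). Thus, $S(p_s+\delta_s)=\sup S$ for such $s$.

At any maximizer $p$, the gradient $b-Ay(p)_+$ is zero, so $x=y(p)_+$ belongs to $X$. The vector

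$$x-\hat x+\beta c-A^\top p=y(p)_-\tag{7}$$

is nonnegative and vanishes wherever $x$ is positive. Consequently,

$$(x-\hat x+\beta c)^\top h\ge0\quad\text{if } Ah=0_m \text{ and } h^i\ge0 \text{ whenever } x^i=0.\tag{8}$$

**Theorem 2.** *Suppose that $\beta>0$ and $\hat x=x_*\in X_*$. Then every maximizer $p$ of $S$ satisfies $y(p)_+=x_*$, and $p/\beta$ solves* (D).

**Proof.** Put $x=y(p)_+$ and $h=x_*-x$ in (8). This gives $\|x-x_*\|^2\le\beta c^\top(x_*-x)\le0$, so $x=x_*$. By (7), the vector $\beta c-A^\top p=y(p)_-$ is nonnegative and orthogonal to $x_*$. Thus, $p/\beta$ lies in $U$ and gives equality in (6). $\square$

Write $S(p;\hat x)$ to show the dependence on $\hat x$, and consider the process

$$p_{k+1}\in\arg\max_{p\in\mathbb R^m}S(p;x_k),\qquad x_{k+1}=(x_k+A^\top p_{k+1}-\beta c)_+.\tag{9}$$

**Theorem 3.** *Suppose that $X_*\neq\emptyset$ and $\beta>0$. For every $x_0\in\mathbb R^n$ and every choice of the maximizers in* (9), *there is an index $\omega$ such that $x_k=x_\omega\in X_*$ for all $k\ge\omega$ and $p_{\omega+1}/\beta$ solves* (D).

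**Proof.** For $k\ge1$, we have $x_k\in X$. Inequality (8) with $\hat x=x_k$, $x=x_{k+1}$, and $h=x_k-x_{k+1}$ gives

$$\|x_{k+1}-x_k\|^2\le\beta(c^\top x_k-c^\top x_{k+1}).$$

Since $c^\top x_k\ge f_*$, summation shows that $x_{k+1}-x_k\to0_n$.

There are finitely many possible sets of zero components. Choose $\omega\ge1$ so that the set belonging to $x_\omega$ recurs infinitely often, and put $h=x_*-x_\omega$ with $x_*\in X_*$. Whenever $x_{k+1}$ has this set of zero components, (8) yields

$$(x_{k+1}-x_k)^\top h\ge\beta(c^\top x_\omega-f_*).$$

The left-hand side tends to zero, so $x_\omega\in X_*$. The remaining assertions follow from Theorem 2. $\square$

## 4. A NUMERICAL EXAMPLE

Let $A=[1,1,1,1]$, $b=1$, $c=[0,0,0,1]^\top$, and $\hat x=[0,0,-1,1]^\top$. The solution set is a triangle, and the projection $\hat x_*=[\frac12,\frac12,0,0]^\top$ is the midpoint of one of its sides. Here,

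$$\ell=2,\qquad u=0,\qquad w=\tfrac12,\qquad v=[0,0,0,1]^\top,\qquad r=[0,0,-\tfrac12,\tfrac32]^\top.$$

All the cases of Step 2 occur. For $i=1,2$, the shift is possible in both directions. For $i=3$, it preserves the cost and increases the distance. For $i=4$, it raises the cost and decreases the distance, and this index determines $\beta_*=\frac32$.

For $\beta\ge\frac32$, the maximizer is $p=\frac12$, and $y(p)_+=\hat x_*$. For $0\le\beta<\frac32$, the maximizer is $p=\beta/3$, and $y(p)_+=[\beta/3,\ \beta/3,\ 0,\ 1-2\beta/3]^\top$ is feasible but not optimal.
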